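# ZERO ERROR ON SMALL INSTANCES CERTIFIES POLICIES EXTRACTED FROM RELATIONAL GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relational graph neural networks (R-GNNs) are trained to recognize optimal transitions in small planning instances and are then used on large ones. Small instances are known to contain every computation that a max-aggregation encoder performs on a single object, but this says nothing about the policy, which also counts objects. We prove a guarantee for the policy. Fix any STRIPS domain with predicates of arity at most two, bounded two-variable invariants describing its legal states, and a horizon $H$. We give an explicit number $N$, independent of the weights, with the following property. If a Boolean R-GNN makes no error on instances with at most $N$ objects, then a finite symbolic policy extracted from those instances is optimal on every single-goal instance solvable in $H$ steps, whatever its size. We do not assume that a correct general policy exists, and the network itself may fail on larger instances. When goal atoms can always be achieved one at a time, the horizon comes for free and the policy solves conjunctive goals of any size. We also show that exactness of a given network on all instances within the horizon is decidable. The cutoff is doubly exponential, which is necessary for rule-based classifiers. If zero classification error is weakened to optimal behavior, no computable cutoff exists, even for $H=2$.

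## 1 INTRODUCTION

A general policy is one strategy for the infinitely many instances of a planning domain. It is usually learned from a few small instances, either by searching over description-logic features (Bonet & Geffner, 2018; Francès et al., 2021) or by training a relational GNN (Ståhlberg et al., 2022). Neither procedure establishes that the result is correct on the remaining instances. The evidence comes from tests, or from a separate proof for each policy.

Anonymous (2026) connect the two approaches. They train R-GNNs with binary embeddings to classify transitions, decode the embeddings into $\mathcal{ALCI}$ concepts, and replace the readout by rules over concept counts. They also prove that instances up to some size contain every computation of the encoder on a single object. That theorem gives no general bound on the size and, as they point out, no guarantee for the readout or the policy. Their one optimality proof is a case analysis for Gripper.

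In this paper we ask: *when is zero error on small instances a proof that the extracted policy is optimal on all instances?* The natural approach is to shrink a large misclassified transition to a small one. This must preserve both what the network sees and which actions are optimal, and the two requirements conflict. Deleting objects changes embeddings and counts, while merging objects can create shorter plans. The conflict is serious enough to make it undecidable whether a classifier accepts *only* optimal transitions.

We show that the two-sided question, whether it accepts *exactly* the optimal transitions, behaves differently. In a smallest counterexample, the classifier is correct as soon as anything is deleted. Most deletions also leave the true label unchanged. So any rewiring that the network cannot detect after any of several deletions must preserve the true label. This gives enough freedom to shrink the counterexample.

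Our contributions are:

- An **extraction theorem** (Section 4.2): zero error up to an explicit, weight-independent size yields a symbolic policy with a guarantee for every number of objects.
- A **cutoff and a decision procedure** for the exactness of given rules or a given ReLU readout (Section 4.3). Decidability extends to sum aggregation under guarded invariants.
- **Two limits** (Section 5): the cutoff for rules must be doubly exponential, and optimal behavior on small instances admits no computable cutoff.

## 2 BACKGROUND

**Classical planning.** A domain has predicates of arity at most two and action schemas with between $1$ and $r$ parameters. Preconditions are conjunctions of literals over the parameters, with equality allowed. Effects add and delete atoms over the parameters. Types and constants are compiled into unary predicates. The goal $g$ is a set of atoms, which we store in the state using static predicates $p_g$. A *state* $s$ is thus a finite nonempty relational structure, and $s|Y$ is its restriction to the objects $Y$. A *transition* $\tau=(s,a)$ is a state with an applicable action. Its successor is $s'$, and its *size* is the number of objects.

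**Good transitions.** A *progress plan* is an applicable action sequence in which some step makes a false goal atom true and no step makes a true goal atom false. Let $V(s)$ be the length of a shortest progress plan, or $\infty$ if there is none. The *depth* of $(s,a)$ is $V(s)$. Its *label* is *good* if $a$ begins a shortest progress plan, and *bad* otherwise. For a single unachieved goal atom, $V$ is the optimal plan length $V^*$, and these are the training labels of Anonymous (2026).

**Invariants.** We describe legal states by three ingredients, which may use auxiliary unary and binary predicates:

- a quantifier-free formula $\psi(x,y)$, with equality allowed;
- a set of $h$ binary predicates, called *pointers*;
- a subset of the pointers, called *mandatory*.

A *model* is a finite nonempty structure satisfying $\forall x\forall y\,\psi$ in which every object has at most one successor along each pointer and exactly one along each mandatory pointer. A state is *legal* if it results from a model by dropping the auxiliary predicates.

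We require the invariants to be *bounded*: for a given constant $c$, in every model each object reaches at most $c$ objects, itself included, along mandatory pointers. A set of objects is *closed* if no mandatory pointer leaves it. The restriction of a model to a nonempty closed set is again a model.

**Which domains are covered.** In Ferry, use three mandatory pointers: to the location of a car, to the location of the ferry, and to the car on board. An object points to itself when there is no such target. The formula $\psi$ states the types, ties the pointers to the domain's predicates, and says that $\mathsf{at\text{-}ferry}$ and $\mathsf{on}$ each hold for at most one object. Here $c=4$. Two further pointers, to the arguments of the goal atom, give the single-goal class with $c=7$.

The usual state invariants of Gripper, Satellite and Childsnack have the same form. So do those of Miconic, if $\mathsf{above}$ may be any tournament. In these five domains, solvable single-atom goals need a bounded number of steps. For domains such as Blocksworld, one can keep only the "at most one" invariants. Our results then concern this larger class of states, at bounded depth.

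From now on we fix a domain, bounded invariants and a horizon $H$. We write $\mathcal T$ for the set of transitions from legal states with depth at most $H$, and $\mathcal T_n$ for those of size at most $n$.

## 3 RELATIONAL GNNS AS TRANSITION CLASSIFIERS

We use the architecture of Anonymous (2026).

**Encoder.** The input consists of the atoms of the state, the goal atoms flagged as true or false, and an atom $\mathsf{object}(o)$ for each object. Embeddings lie in $\{0,1\}^k$ and start at $\mathbf 0$. In each of $L$ layers, every atom sends each of its arguments a message in $\mathbb R^d$. The message depends only on the predicate, the position and the current embeddings of the arguments. The *aggregate* of an object is the componentwise maximum of its messages. Its new embedding is a function of its old embedding and its aggregate. These functions are MLPs shared across layers, and the update ends in a threshold.

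**Counts and readout.** The *count vector* $\nu(\tau)\in\mathbb N^{2\cdot 2^k}$ lists how many objects receive each final embedding in $s$ and in $s'$. A *readout* is any function from count vectors to $\{\text{good},\text{bad}\}$. An MLP applied to the summed embeddings of the two states is an example.

A classifier is *exact* on a set of transitions if it returns the label of each. The counts *separate* a set if any two of its transitions with equal count vectors have equal labels. The *policy* of a classifier takes any transition classified as good, and guarantees refer to every way of choosing among them.

**Concepts.** For each final embedding there is an $\mathcal{ALCI}$ concept that holds, in every state, exactly at the objects receiving that embedding. This is Theorem 1 of Anonymous (2026), applied to all states instead of a sample. Rules over $\nu$ are therefore rules over concept counts.

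Conversely, an encoder can compute any finite list of $\mathcal{ALCI}$ concepts, by the construction of Barceló et al. (2020). Each unary atom sends an indicator of its predicate. Each binary atom sends each argument the embedding of the other, in a block reserved for that role. The update evaluates every subconcept from its immediate subconcepts. Since the update has finitely many possible inputs, an MLP can realize any such function.

## 4 SMALL TRAINING INSTANCES CERTIFY THE POLICY

Section 4.1 shows that exactness is a matter of self-consistency under deletions. Section 4.2 uses this idea to extract a policy, and Section 4.3 uses it to verify a given one.

### 4.1 Exactness as self-consistency

Let $q=r(H+1)$ and $n_0=c(2q+1+r)$.

**Definition 1 (Deletion family).** A *deletion family* for $\tau=(s,a)$ consists of a model of $s$ and pairwise disjoint nonempty sets $Z_1,\dots,Z_{2q+1}$ of objects. Each $Z_i$ must have a closed complement and contain no argument of $a$. We write $\tau-Z_i$ for the transition with $Z_i$ deleted.

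**Lemma 1 (Witnesses and deletions).** *Let $\tau=(s,a)\in\mathcal T$.*

*(a) There is a set $W$ of at most $q$ objects, a* witness, *that contains the arguments of $a$ and of a shortest progress plan, such that $(s|Y,a)$ has the depth and label of $\tau$ for every $Y\supseteq W$.*

*(b) If $\tau$ has size at least $n_0$, it has a deletion family.*

A witness meets at most $q$ of the $2q+1$ sets, which gives the following characterization for classifiers of any kind.

**Proposition 1 (Majority law, proof in Appendix A.1).** *A classifier is exact on $\mathcal T$ if and only if (i) it is exact on $\mathcal T_{n_0}$, and (ii) for every $\tau\in\mathcal T$ and every deletion family, its verdict on $\tau$ is the majority of its verdicts on the transitions $\tau-Z_i$.*

True labels thus appear only in (i), on instances of size linear in $H$. Condition (ii) compares the classifier with itself.

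### 4.2 Rules that extrapolate

No weight-independent size can certify the neural readout. Suppose one embedding coordinate is always $1$, so that the readout sees the number $n$ of objects. Subtracting a large multiple of $\mathrm{ReLU}(n-N)$ from the logit changes nothing up to size $N$, and rejects any chosen larger transition. We therefore keep the encoder and replace the readout.

A *linear rule* $\langle b;p_1,\dots,p_j\rangle$ accepts the count vectors in $b+\mathbb Np_1+\dots+\mathbb Np_j$. It says that a transition with counts $b$ is good, and stays good when any number of groups of objects with counts $p_i$ are added. A set of rules classifies a transition as good if one of them accepts it.

**Theorem 1 (Extraction, proof in Appendix A.4).** *There is a computable number $N=2^{2^{\mathrm{poly}(H,k,d,L)}}$, independent of the weights, such that for every Boolean R-GNN that is exact on $\mathcal T_N$, with any readout:*

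*(a) its counts separate $\mathcal T$; and*

*(b) by running it on transitions of size at most $N$, one can compute a finite set of linear rules that is exact on $\mathcal T$.*

The polynomial depends only on the domain and the invariants. The theorem does not assume that the architecture can express a general policy. Zero training error implies that the learned concepts support one.

**Corollary 1 (General policies).** *Suppose that successors of legal states are legal, and let $\pi$ be the policy of the rules from Theorem 1.*

*(a) From every legal state with one goal atom and $V^*(s)\le H$, the policy $\pi$ reaches the goal in exactly $V^*(s)$ steps.*

*(b) Suppose that every legal non-goal state has a progress plan. Let $H$ be the largest value of $V$ on such states with at most $2c$ objects. Then $\pi$ reaches the goal from every legal state, in at most $H|g|$ steps.*

**Why small instances suffice.** Take a smallest counterexample to Theorem 1(a), which is a pair of transitions, and give each a deletion family. We record what the encoder computes at each object, both in the full transition and after each deletion. Any rewiring that preserves these records preserves the label, since some deletion misses the witnesses before and after rewiring, and the counts separate smaller transitions.

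We then rewire each transition until it contains $q+1$ groups of objects on which no other object depends. One group misses the witness and can be removed. An integer-programming bound lets us choose groups that have the same counts in the two transitions. Removing them gives a smaller counterexample. The same groups supply the vectors $p_i$ of the rules.

### 4.3 Verifying a given classifier

A *sign readout* is any function of the signs of $\rho$ affine forms in $\nu$, whose coefficients and constant terms are integers of absolute value at most $\beta$.

The *effect-pattern* rules of Anonymous (2026) test whether each count rises, falls or stays equal, so they have $\rho\le2^k$ and $\beta=1$. Rules that also test whether an $\mathcal{ALCI}$ concept is empty are sign readouts as well.

So is a ReLU readout with rational weights. For each activation pattern, all preactivations and the logit are affine in $\nu$, and the signs of all these forms determine the verdict. Here $\log\rho$ and $\log\beta$ are polynomial in the bit size of the readout.

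**Theorem 2 (Cutoff, proof in Appendix A.5).** *There is a computable $N=2^{2^{\mathrm{poly}(H,k,d,L,\log\rho,\log\beta)}}$ such that every Boolean R-GNN with a sign readout that is exact on $\mathcal T_N$ is exact on $\mathcal T$. In particular, exactness on $\mathcal T$ is decidable for networks with rational ReLU MLPs, and for effect-pattern rules over $\mathcal{ALCI}$ concepts.*

The majority law also takes us beyond max aggregation. The logic $\mathsf{GandLP}^2$ is guarded two-variable logic extended by linear constraints on numbers of neighbors and, separately, on global numbers of objects. Its finite satisfiability problem is decidable (Benedikt et al., 2026, Theorem 5). It can define, for example, the models of the Ferry invariants above.

**Theorem 3 (Sum aggregation, proof in Appendix A.6).** *Suppose that the models of the invariants are defined by a $\mathsf{GandLP}^2$ sentence. Then exactness on $\mathcal T$ is decidable for Boolean R-GNNs with rational ReLU MLPs and sum aggregation.*

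## 5 WHAT SMALL INSTANCES CANNOT CERTIFY

**The size of the cutoff.** Tests for unchanged counts can force one group of objects to be twice as large as another, exponentially many times in a row.

**Theorem 4 (Lower bound, proof in Appendix A.7).** *There is a fixed domain with bounded invariants and $H=1$ with the following property. For every $m$, some encoder with $k,d,L=O(m)$ has effect-pattern rules that are exact on all transitions of $\mathcal T$ with fewer than $2^{2^m}$ objects, but not on $\mathcal T$.*

**Optimal behavior is not enough.** Policies are commonly validated by running them. An optimal policy may reject some good transitions, so this test is weaker than exactness.

**Theorem 5 (Undecidability, proof in Appendix A.7).** *There is a fixed domain with bounded invariants, in which every solvable state has $V^*\le2$, such that the following problem is undecidable: given effect-pattern rules over $\mathcal{ALCI}$ concepts, is their policy optimal from every solvable legal state? The same holds with "reaches the goal" in place of "is optimal". Hence neither property has a cutoff computable from the policy.*

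Labeling every transition, as supervised training on full state spaces does, therefore provides a guarantee that successful runs cannot.

**Limits.** The bound $N$ is far above the sizes used in practice, and the theorems require all legal transitions within the horizon up to that size. They do not by themselves certify the networks trained by Anonymous (2026). They also give no guarantee at unbounded depth, as needed for tall towers or long roads.

## 6 RELATED WORK

**Guarantees for general policies.** The closest result is the finite cover theorem of Anonymous (2026), which concerns the encoder. Hu & Levesque (2011) show that finite-state plans for one-dimensional problems can be verified on finitely many instances; our states may contain arbitrary binary relations. Chen et al. (2026) prove that a finite dataset suffices for goal regression when goal atoms are independent and individually achievable in boundedly many steps. Their assumption resembles that of Corollary 1(b), but their rules are derived from the action model, whereas ours use whatever concepts a network has learned. Cui et al. (2023) and Stein et al. (2026) search for correctness proofs with theorem provers and language models, respectively. These methods can handle unbounded depth, but are not decision procedures.

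**Expressiveness and verification of GNNs.** Yehudai et al. (2021) trace failures of size generalization to unseen local structures. Drexler et al. (2024) test on small instances whether color refinement distinguishes the states a policy must distinguish. Theorem 1(a) shows that a test of this kind is conclusive for max aggregation. Benedikt et al. (2026) decide satisfiability and equivalence for GNNs with global readout. Our specification, optimality of an action, is in general not expressible with two variables. It involves conjunctive queries with inequalities, for which entailment is undecidable even in weak description logics (Gutiérrez-Basulto et al., 2015).

**Techniques.** Witnesses are cruxes in the sense of Sankaran et al. (2016). Checking a program against itself on smaller inputs goes back to Blum & Kannan (1995). Marked pairs, edge switches and linear equations over profiles come from the study of two-variable logic with counting (Grädel et al., 1997; Pratt-Hartmann, 2005; Kopczyński & Tan, 2015). The new step is to preserve profiles under many deletions at once, which makes these operations preserve a label outside that logic. Theorem 5 uses the spy-point method of Blackburn & Seligman (1995).

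## 7 CONCLUSION

For domains with bounded two-variable invariants, the size generalization of Boolean R-GNNs extends from single objects to extracted policies. Zero error up to an explicit size implies that the learned concepts determine the good transitions for every number of objects, at any fixed horizon, and that finitely many rules express them. The guarantee relies on labeling all transitions, since no computable size suffices when the policy is only required to act optimally. Natural next questions are which domains have small cutoffs, and which admit a cutoff at unbounded depth.

## A PROOFS

Appendix A.1 proves the results of Section 4.1. Appendix A.2 defines the records described in Section 4.2, and Appendix A.3 shows how to remove and add objects while keeping them. The theorems follow in Appendices A.4–A.7. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

### A.1 Proofs for Section 4.1

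*Proof of Lemma 1.* (a) Choose a shortest progress plan, beginning with $a$ if $\tau$ is good. Let $W$ consist of its arguments and those of $a$. Whether a sequence is a progress plan depends only on the atoms over its arguments, including nullary atoms. So the progress plans of $s|Y$ are exactly those of $s$ whose arguments lie in $Y$. The chosen plan survives and no new plan appears, which preserves depth and label.

(b) Fix a model, and consider the strongly connected components of its graph of mandatory pointers. Call a component a source if no mandatory pointer enters it from outside. Sources are disjoint and have closed complements. Every object is reachable from a source, and each source reaches at most $c$ objects. There are thus at least $2q+1+r$ sources, of which at most $r$ contain an argument of $a$. □

*Proof of Proposition 1.* At least $q+1$ sets of a deletion family miss a witness of $\tau$. For these sets, $\tau-Z_i$ lies in $\mathcal T$, is smaller than $\tau$, and has its label. An exact classifier therefore satisfies (ii). Conversely, (i), (ii) and Lemma 1(b) give exactness by induction on the size. □

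### A.2 Annotated transitions

Fix an encoder. Let $\tau=(s,a)$ be a transition with a deletion family, and put $Z_0=\emptyset$. Extend its model by a unary predicate for each $Z_i$. Also add an *argument predicate* for each schema and position, which holds at the corresponding argument of $a$ if $a$ instantiates that schema, and nowhere otherwise.

We consider $4q+4$ *runs* of the encoder, on $s-Z_i$ and $s'-Z_i$ for $0\le i\le2q+1$. The *kind* of an object $o$ consists of:

- the truth values of all atoms of the extended model that have no argument other than $o$;
- the aggregates of $o$ at every layer of every run containing it.

These aggregates determine the embeddings of $o$ in all those runs.

Each object $o$ *marks* at most $\delta=h+(4q+4)Ld$ other objects. It marks all its pointer successors other than itself. Moreover, for each run, layer and coordinate in which its aggregate is not attained by an atom on $o$ alone, it marks some $o'$ such that an atom on $o$ and $o'$ attains it. An *annotated transition* is a transition from a legal state, together with a deletion family and such a choice of marks.

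**Definition 2 (Links, profiles and census).** The *link* of an ordered pair $(o,o')$ of distinct objects records their kinds, the binary atoms between them in the model, and which of them marks the other. We write $\ell^-$ for the reverse of a link $\ell$. A link is *mutual*, *one-way* or *silent* if both, exactly one or neither of the objects marks the other.

The *profile* of $o$ is its kind together with the multiset of its links to the objects it marks. The *census* of a set of objects is the vector that counts each profile.

The count vector of $\tau-Z_i$ is a linear function of the census $x$ of all objects. We write $\nu(x)$ for this function when $i=0$.

A nonnegative integer vector $z$ indexed by profiles is *balanced* if each mutual link $\ell$ occurs as often as $\ell^-$ in the profiles counted by $z$. This is a homogeneous linear system with coefficients of absolute value at most $\delta$. The census of an annotated transition is balanced.

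For fixed weights, a message coordinate takes $O(4^k)$ values, and so does a coordinate of an aggregate. Hence the numbers of kinds and links are $2^{\mathrm{poly}(H,k,d,L)}$. The same holds for profiles, since each has at most $\delta$ links. These bounds do not depend on the weights.

The next lemma lets us build new transitions from the parts of an old one.

**Lemma 2 (Assembly).** *Let $A$ be an annotated transition. Let $B$ be a finite set with a kind on every element and a link on every ordered pair of distinct elements, compatible with the kinds and with reversal. Suppose that every link of $B$ occurs in $A$, that $A$ and $B$ have the same set of profiles, and that each argument predicate holds at most once in $B$. Then $B$ is an annotated transition with the given kinds and links.*

*Proof.* The kinds and links define a structure. It satisfies $\forall x\forall y\,\psi$, because the truth of $\psi(o,o)$ depends only on a kind and that of $\psi(o,o')$ only on a link. In every link of $A$, a pointer from $o$ to $o'$ comes with a mark. So the profile determines the number of successors along each pointer, and the structure is a model.

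The sets $Z_i$ are nonempty, disjoint and free of arguments, because $B$ has the same kinds as $A$. Their complements are closed, because no link of $A$ has a mandatory pointer entering $Z_i$ from outside.

Each argument of the action has a kind that occurs exactly once in $A$ and in $B$. The links between the arguments are thus unchanged, and the action is applicable. The argument predicates also ensure that kinds and links determine the unary and binary atoms of the successor.

It remains to check the aggregates. Fix a run, and assume by induction that the embeddings at the previous layer are those given by the kinds. The messages to $o$ from atoms on $o$ alone are then a function of its kind. The messages to $o$ from atoms on $o$ and $o'$ are a function of their link. Since this kind and these links occur in $A$, no message exceeds the aggregate recorded in the kind of $o$, in any coordinate. Since the profile of $o$ occurs in $A$, each coordinate is attained, either by an atom on $o$ alone or through a marked object. The recorded aggregate is therefore correct, and the marks are valid. □

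**Lemma 3 (Equal censuses give equal labels).** *Suppose that the counts separate $\mathcal T_{n-1}$. Then two annotated transitions $A,B\in\mathcal T_n$ with the same census have the same label.*

*Proof.* Fix witnesses of $A$ and $B$. Each meets at most $q$ sets of the respective deletion family, so some index $i\in\{1,\dots,2q+1\}$ is missed by both. The transitions $A-Z_i$ and $B-Z_i$ lie in $\mathcal T_{n-1}$ and have the labels of $A$ and $B$. The census determines their count vectors, so their labels agree. □

### A.3 Removing and adding objects

**Constants.** Let $\mu$ be a weight-independent upper bound on the numbers of kinds, links and profiles, and on $\delta+2$, $q+1$, $n_0$ and $2^{k+1}$. For Theorem 2, let it also bound $\rho$ and $\beta$. Put

$$G=(1+3\mu^2)^{3\mu},\qquad M=2(2\delta G+1),\qquad K=2\mu^5MG,\qquad N=(K+M)\,G\,(G+1)^{3\mu}.$$

Then $N=2^{O(\mu^2\log\mu)}$, as claimed in the theorems. Also $N\ge n_0$, so every transition of $\mathcal T$ larger than $N$ can be annotated.

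Call $z$ *abundant* in a census $x$ if $z$ is nonzero and balanced, $\|z\|\le G$, and $Kz\le x$ componentwise.

**Lemma 4 (Detaching groups).** *Let $A$ be an annotated transition, let $z$ be abundant in its census, and let $W$ be a set of at most $q$ objects. There is an annotated transition $A^*$ on the same objects, with the same profile at each object and the same links inside $W$, that contains disjoint sets $P_0,\dots,P_q$ outside $W$ with two properties: each $P_j$ has census $Mz$, and no object outside $P_j$ marks an object of $P_j$.*

*Proof.* We only exchange links between pairs of the same kinds, and we preserve all profiles. Lemma 2 then shows that the result is an annotated transition.

*Step 1: redirect one-way links.* Let $R$ contain $\delta+1$ objects of each kind, or all of them if there are fewer. Let $R'$ consist of $R$, $W$ and the objects marked by $R$. Let $F$ consist of $R'$ and the objects marked by $R'$. Then $|R|\le\mu^2$, $|R'|\le\mu^3$ and $|F|\le\mu^4$.

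Suppose $o\notin R'$ marks some $o'\notin R$ by a one-way link. Then $R$ contains $\delta+1$ objects of the kind of $o'$. None of them equals or marks $o$, and $o$ marks at most $\delta$ of them. So one of them, $o''$, has a silent link with $o$. Exchange the links of $(o,o')$ and $(o,o'')$.

This preserves all profiles, the links inside $W$, and the marks made by objects other than $o$. It also reduces the number of such pairs $(o,o')$. After finitely many exchanges, the marked end of every one-way link lies in $F$.

*Step 2: choose scattered objects.* The mutual links form a graph of degree at most $\delta$. In this graph, choose a set $S$ with census $(q+1)Mz$ whose objects are at distance at least $2$ from $F$ and at least $4$ from each other. A greedy choice succeeds: at any time fewer than $\mu^5+\mu^4MG\le K$ objects are excluded, while each required profile occurs at least $K$ times.

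Split $S$ into sets $P_0,\dots,P_q$ with census $Mz$. The objects of $S$ and their mutual neighbors lie outside $F$, so every link among them is mutual or silent.

*Step 3: pair the mutual links of a group.* We claim that the mutual links leaving the objects of $P_j$ can be paired, each $\ell$ with an $\ell^-$, so that the pairs form a graph on $P_j$ without loops or parallel edges.

On a set with census $2z$, some pairing exists. Indeed, $z$ is balanced, and each link with $\ell=\ell^-$ occurs an even number of times. This pairing is a multigraph with $e\le\delta G$ edges. Orient them and number them $1,\dots,e$.

Take $2\delta G+1$ copies of every vertex, indexed modulo $2\delta G+1$. If edge $b$ leads from $u$ to $u'$, join copy $i$ of $u$ to copy $i+b$ of $u'$, for every $i$. The residues $\pm1,\dots,\pm e$ are distinct and nonzero, so there are no loops or parallel edges. The copies have census $Mz$, which proves the claim.

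*Step 4: switch.* Consider a pair from Step 3, with $u,u'\in P_j$, link $\ell$ on $(u,v)$ and link $\ell^-$ on $(u',v')$. Then $v$ has the kind of $u'$, and $v'$ has the kind of $u$. By Step 2, the four objects are distinct, and the links of $(u,u')$ and $(v',v)$ are silent.

Exchange the links of $(u,v)$ and $(u,u')$, and exchange those of $(v',u')$ and $(v',v)$. Each of the four objects loses one mutual link and gains an identical one, so its profile is unchanged.

Different switches affect different pairs of objects. This is because the graph of Step 3 has no parallel edges, and each mutual neighbor of $S$ is adjacent to only one object of $S$. We can therefore perform all switches. Afterwards, every mutual link at $P_j$ stays inside $P_j$, and by Step 1 no one-way link marks an object of $P_j$. □

**Lemma 5 (Pumping).** *Suppose that the counts separate $\mathcal T_{n-1}$. Let $A\in\mathcal T_n$ be annotated, and let $z$ be abundant in its census $x$.*

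*(a) Some annotated transition in $\mathcal T$ has census $x-Mz$ and the label of $A$.*

*(b) Some annotated transition in $\mathcal T$ has census $x+Mz$.*

*Proof.* Apply Lemma 4 to a witness $W$ of $A$. The progress plan inside $W$ survives, so $A^*\in\mathcal T_n$. By Lemma 3, $A^*$ has the label of $A$.

(a) A witness of $A^*$ misses one of the $q+1$ groups. Delete that group. The other objects keep their profiles, since none of them marks it. Every profile still occurs, since $K>M$. By Lemma 2 the result is an annotated transition, and by Lemma 1 it has the depth and label of $A^*$.

(b) Add a copy $P'$ of $P_0$ to $A^*$. Copy the links inside $P_0$, and the links between $P_0$ and the objects outside it. For $u\in P'$ and $v\in P_0$, use the link of $(u_1,v)$, where $u_1\in P_1$ has the kind of $u$. This link is silent.

Old objects keep their profiles, and each copy has the profile of its original. No argument of the action is copied, since $P_0$ misses $W$. So Lemma 2 applies. The plan inside $W$ survives, so the depth is at most $H$. □

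**Finding abundant vectors.** We use the bound of Pottier (1991). If an integer matrix $C$ has at most $j$ rows, each of norm at most $b$, then every nonnegative integer solution of $Cx=0$ is a sum of nonzero such solutions of norm at most $(1+b)^j$.

All systems below have at most $3\mu$ rows, at most $3\mu$ variables, and rows of norm at most $3\mu^2$. The summands thus have norm at most $G$, and there are at most $(G+1)^{3\mu}$ different ones. Consequently:

$$\text{if every summand occurs fewer than } K+M \text{ times, the solution has norm at most } N. \tag{1}$$

### A.4 Proofs of Theorem 1 and Corollary 1

*Part (a).* Transitions with equal count vectors have equal size. Suppose that $A,B\in\mathcal T$ have equal count vectors and different labels, and that their size $n$ is minimal. Then the counts separate $\mathcal T_{n-1}$. Moreover $n>N$, since the network is exact on $\mathcal T_N$.

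Annotate $A$ and $B$, with censuses $x$ and $y$. The pair $(x,y)$ solves the homogeneous system

$$x\text{ is balanced},\qquad y\text{ is balanced},\qquad \nu(x)=\nu(y).$$

By (1), some summand $(z,w)$ occurs at least $K$ times. Since $\nu(z)=\nu(w)$, we have $\|z\|=\|w\|>0$. So $z$ is abundant in $x$ and $w$ is abundant in $y$.

Lemma 5(a) gives transitions in $\mathcal T$ with censuses $x-Mz$ and $y-Mw$ and with different labels. They have equal count vectors and size less than $n$, a contradiction.

*Part (b).* By part (a), Lemma 5 applies at every size. For each $\tau\in\mathcal T_N$ that the network accepts, output the rule that accepts only $\nu(\tau)$. For each annotation of such a $\tau$, with census $x$, also output

$$\big\langle\,\nu(x);\ M\nu(z)\text{ for all } z \text{ abundant in } x\,\big\rangle. \tag{2}$$

Up to renaming there are finitely many such transitions and annotations, and they can be enumerated.

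*The rules accept every good transition.* This is clear up to size $N$. Let $A\in\mathcal T$ be larger and good. Annotate it, and write its census $x$ as a sum of nonzero balanced vectors of norm at most $G$.

While some summand $z$ occurs at least $K+M$ times, remove $M$ of its occurrences by Lemma 5(a). By (1), this ends with a good annotated transition whose census $x_0$ has norm at most $N$. Every summand that was reduced still occurs at least $K$ times, so it is abundant in $x_0$. Hence rule (2) for $x_0$ accepts $\nu(x)$.

*The rules accept no bad transition.* By part (a), it suffices to show that every accepted vector is the count vector of some good transition in $\mathcal T$. Consider rule (2). Suppose that some good annotated transition in $\mathcal T$ has census $x'\ge x$, and let $z$ be abundant in $x$.

Lemma 5(b) gives $A^+\in\mathcal T$ with census $x'+Mz$. Lemma 5(a), applied to $A^+$, gives a transition in $\mathcal T$ with census $x'$ and the label of $A^+$. By part (a), this label is good. Starting from $x'=x$, induction covers every vector accepted by the rule. □

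*Proof of Corollary 1.* Consider a good transition. If $V(s)=1$, it gains a goal atom and loses none. If $V(s)>1$, it changes no goal atom and $V(s')=V(s)-1$. A good transition exists whenever $V(s)$ is finite. So, from a legal state with $V(s)\le H$, the policy gains a goal atom after exactly $V(s)$ steps and loses none. This proves (a).

For (b), take a false goal atom of a legal state $s$. Restrict a model of $s$ to the smallest closed set containing the arguments of that atom, or containing one arbitrary object if the atom is nullary. This gives a legal non-goal state with at most $2c$ objects. Its progress plans are progress plans of $s$, so $V(s)\le H$. The policy therefore gains a goal atom at least every $H$ steps. □

### A.5 Proof of Theorem 2

Let $A\in\mathcal T$ be a misclassified transition of minimal size $n$, and suppose $n>N$. The classifier is exact on $\mathcal T_{n-1}$, so the counts separate that set. Annotate $A$, with census $x$.

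Let the forms of the readout be $\alpha_j\cdot\nu+\gamma_j$. Write $\sigma_j\in\{-1,0,1\}$ for their signs at $A$ and $y_j$ for their absolute values. With $u=1$, the vector $(x,y,u)$ solves the homogeneous system

$$x\text{ is balanced},\qquad \alpha_j\cdot\nu(x)+\gamma_ju-\sigma_jy_j=0\quad(1\le j\le\rho).$$

Each profile contributes to two entries of $\nu$, so every row has norm at most $2\mu^2+\mu+1\le3\mu^2$.

By (1), some summand $(z,w,u')$ occurs at least $K$ times. Then $u'=0$, since $u=1$. Also $z\ne0$. Otherwise $\sigma_jw_j=0$ for all $j$, while $w_j\le y_j=0$ whenever $\sigma_j=0$, so the whole summand would be zero.

Thus $z$ is abundant in $x$. Lemma 5(a) gives a smaller transition in $\mathcal T$ with census $x-Mz$ and the label of $A$. On it, form $j$ has the value $\sigma_j(y_j-Mw_j)$. Since $y_j\ge Kw_j$ and $K>M$, this value has sign $\sigma_j$. The smaller transition receives the same verdict as $A$ and is misclassified too, a contradiction.

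For decidability, compute $N$ and check the finitely many transitions of $\mathcal T_N$, up to renaming. □

### A.6 Proof of Theorem 3

Condition (i) of Proposition 1 is a finite check. We construct a $\mathsf{GandLP}^2$ sentence that is finitely satisfiable exactly when condition (ii) fails. Nullary atoms and atoms $p(o,o)$ are represented by unary predicates.

Start with the sentence defining the models. Add unary predicates for the sets $Z_i$; the requirements of Definition 1 are guarded. Add predicates, each true at exactly one object, that name the arguments of an action and of a sequence of at most $H$ actions.

Take a finite disjunction over the schemas of these actions. In each disjunct, the claims that the action is applicable and that the sequence is a progress plan are Boolean combinations of atoms and equalities over named objects. They are therefore expressible.

Introduce fresh predicates for the successor. Guarded formulas say that each of its atoms was added or survived, and that each undeleted atom survives. The finitely many added atoms are asserted on the named objects.

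For every run, layer and vector $e\in\{0,1\}^k$, we define a formula saying that an object has embedding $e$, by induction on the layer. Distinguish cases by the object's previous embedding and the atoms on it alone. In each case, its summed message is a rational affine function of its numbers of neighbors outside $Z_i$ with each role and previous embedding. A thresholded rational ReLU MLP outputs $e$ under a Boolean combination of linear constraints on these numbers. These are local constraints of the logic.

In the same way, the verdict on $\tau-Z_i$ is a Boolean combination of linear constraints on global counts. Finally, assert that the verdict for $i=0$ differs from the majority of the others. The decidability theorem of Benedikt et al. (2026) completes the proof. □

### A.7 Proofs for Section 5

In both domains, the goal is $\mathsf{done}(o^*)$ for a single object $o^*$. A mandatory pointer $\mathsf{hub}$, which is a predicate of the domain, leads from every object to $o^*$. It is the only mandatory pointer, so $c=2$. We write $\exists\mathsf{next}^j$ for $j$ nested restrictions along a static binary predicate $\mathsf{next}$.

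*Proof of Theorem 4.* The domain also has mutually exclusive unary predicates $\mathsf A,\mathsf B,\mathsf C$, a unary predicate $\mathsf{bit}$, and a non-mandatory pointer $\mathsf{par}$. Its only schema has precondition $\mathsf{hub}(x,x)$ and adds $\mathsf{done}(x)$. Every transition in $\mathcal T$ is good.

The *level* of an object is the $m$-bit number whose $j$-th bit is the truth value of $\exists\mathsf{next}^j.\mathsf{bit}$. A *parent* satisfies $\mathsf A\sqcap\exists\mathsf{par}^-.\mathsf B\sqcap\exists\mathsf{par}^-.\mathsf C$. A *child* satisfies $\mathsf B\sqcup\mathsf C$ and has a parent as its $\mathsf{par}$-successor. Let $a_i$ be the number of parents of level $i$, and $b_i$ the number of their children. Then $b_i\ge2a_i$.

An encoder with $k,d,L=O(m)$ can compute these properties, the level of each child's parent, and $\exists\mathsf{hub}.\mathsf{done}$. It can also keep a unary count of the layers. In the last layer it overwrites the embedding as follows:

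- if $\mathsf{done}(o^*)$ is false, a parent of level $i$ outputs a code for $i$;
- if $\mathsf{done}(o^*)$ is true, a child of a parent of level $i$ outputs the code for $i+1$;
- every other object outputs a null code.

In a transition of $\mathcal T$, the count of code $i$ changes by $\Delta_i=b_{i-1}-a_i$, where $b_{-1}=0$. Let the rules reject exactly when $\Delta_0<0$ and $\Delta_i=0$ for $1\le i<2^m$.

Rejection implies $a_0\ge1$ and $a_i\ge2a_{i-1}$, hence $b_{2^m-1}\ge2^{2^m}$. Rejection does occur: take $2^i$ parents of each level $i$, each with two children and a path encoding its level. □

*Proof of Theorem 5.* The domain has further static binary predicates $\mathsf{sees}$, $\mathsf{east}$ and $\mathsf{north}$. The object $o^*$ is in exactly one of the phases $\mathsf{start}$, $\mathsf{safe}$, $\mathsf{risky}$ and $\mathsf{done}$, and other objects are in none. Four schemas change the phase:

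- from $\mathsf{start}$ to $\mathsf{safe}$;
- from $\mathsf{safe}$ to $\mathsf{done}$;
- from $\mathsf{start}$ to $\mathsf{risky}$, which we call *gambling*;
- from $\mathsf{risky}$ to $\mathsf{done}$, given five further parameters that form a *defect*:

$$\mathsf{east}(u_1,u_2)\wedge\mathsf{north}(u_2,u_3)\wedge\mathsf{north}(u_1,u_4)\wedge\mathsf{east}(u_4,u_5)\wedge u_3\ne u_5.$$

Every solvable state has $V^*\le2$. Gambling is optimal if a defect exists, and leads to a dead end otherwise. All other applicable actions are optimal.

It is undecidable whether a finite set of tiles, with compatibility relations $R_{\mathsf{east}}$ and $R_{\mathsf{north}}$, admits a doubly periodic tiling of the plane (Gurevich & Koryakov, 1972). Given such a set, represent tile $i$ by

$$D_i=\exists\mathsf{next}^i.\top\sqcap\neg\exists\mathsf{next}^{i+1}.\top.$$

These concepts are pairwise disjoint. The concept $\exists\mathsf{hub}^-.\top$ holds only at $o^*$. Put $\mathsf{Cell}=\exists\mathsf{sees}^-.\exists\mathsf{hub}^-.\top$ and

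$$\mathsf{Tiled}=\exists\mathsf{sees}.\top\ \sqcap\ \forall\mathsf{sees}.\bigsqcup_i\Big(D_i\sqcap\exists\mathsf{east}.\big(\mathsf{Cell}\sqcap\!\!\bigsqcup_{(i,j)\in R_{\mathsf{east}}}\!\!D_j\big)\sqcap\exists\mathsf{north}.\big(\mathsf{Cell}\sqcap\!\!\bigsqcup_{(i,j)\in R_{\mathsf{north}}}\!\!D_j\big)\Big).$$

Let the rules reject a transition exactly when the count of $\mathsf{risky}\sqcap\neg\mathsf{Tiled}$ increases. The policy may then gamble exactly when $o^*$ satisfies $\mathsf{Tiled}$. If every such state has a defect, the policy is optimal from all solvable states. Otherwise it can move from a solvable state into a dead end.

It remains to show that a defect-free state in which $o^*$ satisfies $\mathsf{Tiled}$ exists exactly when there is a periodic tiling. Given a periodic tiling, take the corresponding torus, attach to each cell a path encoding its tile, and let $o^*$ see all cells.

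Conversely, given such a state, choose for each cell an east and a north successor as promised by $\mathsf{Tiled}$. This defines maps $\varphi$ and $\chi$ on the finite nonempty set of cells. They commute, because there is no defect. Both therefore preserve the eventual image $X$ of $\varphi\chi$. Since $\varphi\chi$ permutes $X$, so do $\varphi$ and $\chi$. For any $u\in X$, placing the tile of $\varphi^i\chi^j(u)$ at position $(i,j)\in\mathbb Z^2$ gives a doubly periodic tiling.

Both properties are thus undecidable. A computable cutoff would reduce either of them to a finite check, so none exists. □
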